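\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newcommand{\Z}{\mathbf Z}
\newcommand{\Ob}{\mathbf O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\BF}{\mathrm{BF}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bfseries Transportability without sABS-Faithfulness:\\ Bounding the Bias in One Arm by the Discrepancy in the Other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An s-admissible backdoor set (sABS) removes confounding in a target population and also permits transport from a trial run elsewhere. Without a causal graph, such sets are found by searching for agreement between the trial and the observational data, assuming that confounding bias and transport bias never cancel. We ask how much bias can hide behind the agreement that a search finds. We prove that the unobservable bias in one treatment arm is at most a multiple of the observable discrepancy in the \emph{other} arm. This holds with high probability over a random, arm-specific part of the outcome mechanism, for every diagram, hidden structure, trial population and treatment policy. With $n$ covariates and $d+1$ outcome categories, the multiplier is of order $\sqrt n\,2^{n/d}$ for an unrestricted search. It falls to order $\sqrt n$ if the search does not read the outcomes of the other arm. Both the exponential rate and the rate $\sqrt n$ are attained. We also give a random additive model in which the Bayesian sABS score, with $N$ patients per study, switches from rejecting every set to certifying a biased one at $n=\log_3N$.
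\end{abstract}

\section{Introduction}\label{sec:intro}

A randomized trial is unconfounded but may enroll the wrong population. Health records describe the right population but may be confounded. When the two give the same answer, it is tempting to trust both. \citet{lelova} turn this into a method. They look for a covariate set $\Z$ given which the outcome has the same distribution in both studies, and pool the data if they find one. The step from agreement to validity rests on \emph{sABS-faithfulness}, the assumption that the two biases never coincide exactly.

Consider an analyst who applies this method to $n$ covariates. There are $2^n$ candidate sets, and leaving out a covariate changes both biases. Finite data cannot distinguish exact from approximate agreement, and the analyst is looking for agreement on purpose. An assumption about exact coincidences says nothing about the set that is returned. \emph{We ask how large the bias of that set can be relative to its observed discrepancy, and how the search should be organized to keep this ratio small.} We obtain the following answers.
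\begin{itemize}
\item The bias in one arm and the discrepancy in the other measure the same difference between patient populations, through two different outcome mechanisms (Proposition~\ref{prop:mirror}). When effect modification is random, one bounds the other. The constants do not depend on the diagram or on the hidden variables (Theorem~\ref{thm:main}).
\item Holding out one arm during the search reduces the cost of searching from exponential in $n$ to $\sqrt n$, and both rates are attained (Theorem~\ref{thm:lower}). This gives finite-sample confidence regions that are valid whether or not an sABS exists (Corollary~\ref{cor:region}).
\item The danger arises with few covariates. In a random additive model, the posterior probability of \citet{lelova} has a sharp threshold at $3^n=N$, above which it certifies a set with constant bias (Theorem~\ref{thm:threshold}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:method} states the results, and Section~\ref{sec:related} compares them with earlier work. Omitted proofs are in the Supplementary Materials.

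\section{Preliminaries}\label{sec:prelim}

\textbf{Models.} The treatment $X$ is binary, and $\bar x=1-x$. There are $n$ observed pre-treatment covariates $\Ob$ and any number of hidden ones, all with finitely many values. The source and the target are related by an arbitrary selection diagram \citep{pearl}. We observe a randomized trial $D_e$ from the source and records $D_o^*$ from the target, whose law is $P^*$. Every value of $(X,\Ob)$ has positive probability in both studies.

Let $U$ collect the parents of the outcome $Y$ other than $X$. They are pre-treatment variables and may be hidden. If the mechanism of $Y$ differs between domains, $U$ includes the selection variable. The \emph{outcome mechanism} in arm $x$ is the matrix $K_x$ whose column $u$ is $\E[Y\mid x,u]$. We allow two kinds of outcome:
\begin{itemize}
\item $Y$ has $d+1$ categories and is coded as an indicator vector. The columns of $K_x$ are then distributions, and $\|v\|=\frac12\sum_y|v(y)|$ is the total variation norm.
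\item $Y\in\R^d$, and $\|\cdot\|$ is the Euclidean norm.
\end{itemize}
A \emph{contrast} is a vector $a$, indexed by the values of $U$, whose entries sum to zero. In both cases $K_xa$ lies in a $d$-dimensional space. The \emph{upstream model} consists of the diagram, the laws of the pre-treatment variables in both domains, and the treatment policy in the target.

\textbf{s-Admissible backdoor sets.} For $\Z\subseteq\Ob$ and a value $z$ of $\Z$, write
\[
T_x(z)=\E[Y\mid do(x),z],\qquad R_x(z)=\E^*[Y\mid x,z],\qquad \theta_x(z)=\E^*[Y\mid do(x),z].
\]
These are the answer of the trial, the answer of the records, and the truth in the target. A backdoor set has $R_x=\theta_x$, and an s-admissible set has $T_x=\theta_x$. An sABS is a set with both graphical properties. We say that $\Z$ \emph{agrees} if $T_x=R_x$ for both $x$. Under sABS-faithfulness, only an sABS agrees. We do not assume this.

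\textbf{The Bayesian score.} For binary $Y$, let $k_j^e,l_j^e$ and $k_j^o,l_j^o$ count the outcomes $1$ and $0$ in cell $j=(x,z)$ of the two studies. With its default priors, the procedure \texttt{ProbsABS} of \citet{lelova} assigns probability $P(h_\Z\mid D_e,D_o^*)=\BF(\Z)/(1+\BF(\Z))$ to $\Z$ being an sABS, where
\begin{equation}\label{eq:bf}
\BF(\Z)=\prod_j\frac{\mathrm B(1+k_j^o+k_j^e,\,1+l_j^o+l_j^e)}{\mathrm B(1+k_j^o,1+l_j^o)\,\mathrm B(1+k_j^e,1+l_j^e)}
\end{equation}
and $\mathrm B$ is the Beta function.

\section{Motivating Examples}\label{sec:examples}

Both examples use the diagram with edges $S\to O_i\to Y$, $X\to Y$ and $X\leftarrow H\to Y$, where $H$ is hidden. The variables $O_1,\dots,O_n,H$ are independent signs. All have mean zero, except that $\E O_i=\mu$ in the source. The trial treats with probability $1/2$, and
\begin{equation}\label{eq:model}
P^*(X=1\mid h)=\tfrac12+\tfrac h4,\qquad P(Y=1\mid x,o,h)=\tfrac12+\beta h+\sum_ig_{x,i}o_i .
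\end{equation}
There is no backdoor set. Since $\E^*[H\mid X=x]=(2x-1)/2$, the records overstate the risk difference by $\beta$ in every stratum of every set. The difference between the trial and the records in the probability of $Y=1$ does not depend on $z$. It equals
\begin{equation}\label{eq:delta}
\Delta_x(\Z)=\mu\sum_{i:\,O_i\notin\Z}g_{x,i}-(2x-1)\frac\beta2 .
\end{equation}
Take $n=3$, $\mu=0.5$, $\beta=0.1$, $g_1=(0.07,0.03,-0.06)$ and $g_0=(-0.02,-0.08,0.05)$.

\textbf{Example 1.} For $\Z=\Ob$ we have $\Delta_1=-0.05$ and $\Delta_0=0.05$. The omitted variable $H$ acts in the same way in both arms. The bias of the records in arm $1$ is $0.05$, exactly the discrepancy seen in arm $0$.

\textbf{Example 2.} For $\Z=\{O_3\}$ we have $\Delta_0=\Delta_1=0$. Both studies report an average risk difference of $0.1$, and the truth is $0$. Leaving out two effect modifiers has given the trial the same bias as the records.

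The numbers in Example 2 were tuned. With more covariates no tuning is needed, because \eqref{eq:delta} is a subset sum. Splitting the sample would not expose the problem, since $\Delta_x(\Z)$ is a population quantity.

\section{Method}\label{sec:method}

\subsection{The discrepancy in one arm mirrors the bias in the other}

For patients who received $x$, the records already give the outcome under $x$. Only the remaining patients need the trial. This suggests the combination
\[
\tilde\theta_x(z)=P^*(x\mid z)\,R_x(z)+P^*(\bar x\mid z)\,T_x(z).
\]
Any weighted average of $T_x(z)$ and $R_x(z)$ is within the observable distance $\|T_x(z)-R_x(z)\|$ of $\tilde\theta_x(z)$. It is therefore enough to control $\tilde\theta_x$. Define
\[
\Bias_x(\Z)=\sum_zP^*(z)\,\|\tilde\theta_x(z)-\theta_x(z)\|,\qquad
\Disc_x(\Z)=\sum_zP^*(x,z)\,\|T_x(z)-R_x(z)\| .
\]
The second quantity is determined by the laws of the data, and the first is not. Let $\nu_z$ be the law of $U$ given $z$ in the source, and $\pi_{x,z}$ its law given $(x,z)$ in the target. The contrast $a_{x,z}=\nu_z-\pi_{x,z}$ depends only on the upstream model.

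\begin{proposition}\label{prop:mirror}
For every $\Z$ and $x$,
\begin{equation}\label{eq:mirror}
\Bias_x(\Z)=\sum_zP^*(\bar x,z)\,\|K_x\,a_{\bar x,z}\|,\qquad
\Disc_{\bar x}(\Z)=\sum_zP^*(\bar x,z)\,\|K_{\bar x}\,a_{\bar x,z}\| .
\end{equation}
\end{proposition}
\begin{proof}
We have $T_x(z)=K_x\nu_z$, $R_x(z)=K_x\pi_{x,z}$ and $\theta_x(z)=\sum_{x'}P^*(x'\mid z)K_x\pi_{x',z}$. Hence $T_{\bar x}(z)-R_{\bar x}(z)=K_{\bar x}a_{\bar x,z}$ and $\tilde\theta_x(z)-\theta_x(z)=P^*(\bar x\mid z)K_xa_{\bar x,z}$.
\end{proof}

The two sums differ only in the mechanism that is applied. Example 2 shows that some assumption relating the mechanisms is needed. We leave their common part arbitrary and let the arm-specific parts be random.

\begin{assumption}[Random effect modification]\label{ass:main}
The upstream model and a matrix $f$ are fixed, and $K_x=f+G_x$ with $G_0,G_1$ independent. Each contrast $a$ has a scale $\sigma(a)\ge0$. If $\sigma(a)=0$, then $G_0a=G_1a=0$. Otherwise, for both $x$, all vectors $v$ and all $\varepsilon,\lambda>0$,
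\[
\textup{(i)}\ \ \Pr\big(\|v+G_xa\|\le\varepsilon\sigma(a)\big)\le(5\varepsilon)^d,\qquad
\textup{(ii)}\ \ \E\exp\Big(\frac{\lambda\|G_xa\|}{\sigma(a)}\Big)\le\exp\Big(d+\frac{\lambda^2}{4d}\Big).
\]
\end{assumption}

Neither $f$ nor $\sigma$ has to be known. Two standard families satisfy the assumption.

\begin{proposition}\label{prop:priors}
Conditions (i) and (ii) hold in each of the following cases.
\begin{enumerate}
\item[(a)] $Y$ is categorical and the columns of $G_0,G_1$ are independent and uniform on the simplex, or a common positive multiple of such columns.
\item[(b)] $Y\in\R^d$ and the rows of $G_0,G_1$ are independent $N(0,\Sigma)$ vectors, for any positive semidefinite $\Sigma$.
\end{enumerate}
\end{proposition}

With $f=0$, case (a) is normalized Lebesgue measure on the conditional probability table of $Y$. This is the measure behind the usual claim that cancellations are accidents. Case (b) includes additive and smooth mechanisms. Since $f$ may dominate $G_x$, the two arms may be arbitrarily similar.

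\subsection{Searching with an arm held out}

Call a random list of sets \emph{blind to arm $\bar x$} if it is independent of $G_{\bar x}$. For categorical outcomes, any list computed from the covariates and treatments of all patients and the outcomes of those who received $x$ is blind to arm $\bar x$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\mathcal F$ be a fixed family of $M$ covariate sets, and let $\alpha\in(0,1)$. Let $\mathcal L\subseteq\mathcal F$ be a list of at most $L$ sets that is blind to arm $\bar x$. With probability at least $1-\alpha$, every $\Z\in\mathcal L$ satisfies
\begin{equation}\label{eq:main}
\Bias_x(\Z)\le t\cdot\Disc_{\bar x}(\Z),\qquad
t=1+10\Big(\frac{2\e L}{\alpha}\Big)^{1/d}\sqrt{1+\frac{\log(2M/\alpha)}{d}} .
\end{equation}
\end{theorem}

Let $\mathcal F$ contain all $2^n$ sets, and fix $d$ and $\alpha$. The choice $\mathcal L=\mathcal F$ covers every search, including the greedy algorithm \texttt{FindsABS} of \citet{lelova}, and gives $t=O(\sqrt n\,2^{n/d})$. A search that commits to one set before reading the outcomes of arm $\bar x$ has $L=1$ and $t=O(\sqrt n)$. Richer outcomes also help: once $d\ge n$, the multiplier is bounded by a function of $\alpha$ alone, even for an unrestricted search.

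The case $L=1$ leads to the following procedure for categorical outcomes. It is run once for each $x$, and the two runs may select different sets.

\medskip
\noindent\textbf{Algorithm 1} (\texttt{HoldOutArm}).
\begin{enumerate}
\item Let $\hat\Z$ minimize the empirical $\Disc_x$ over $\mathcal F$, or use any other search that is blind to arm $\bar x$.
\item Form a confidence region $\mathcal C$ of level $1-\alpha'$ for the pair of laws of the two studies.
\item With $t$ from \eqref{eq:main} and $L=1$, return $\hat\Z$ and the set $\Theta$ of all $\theta(\cdot)$ such that, for some pair in $\mathcal C$,
\[
\textstyle\sum_zP^*(z)\|\theta(z)-\tilde\theta_x(z)\|\le t\cdot\Disc_{\bar x}(\hat\Z).
\]
\end{enumerate}

\begin{corollary}\label{cor:region}
Under Assumption~\ref{ass:main}, $\theta_x\in\Theta$ with probability at least $1-\alpha-\alpha'$, at every sample size.

Now fix the model, and let both studies have size $N\to\infty$. Suppose that $\mathcal F$ contains an sABS, that only an sABS can have $\Disc_x=0$, and that $\mathcal C$ lies within $O_P(N^{-1/2})$ of the truth. Then the minimizer $\hat\Z$ is an sABS with probability tending to one, and $\Theta$ has diameter $O_P(N^{-1/2})$.
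\end{corollary}
\begin{proof}
Coverage follows from Theorem~\ref{thm:main} and a union bound. There are finitely many sets, so the minimizer has $\Disc_x=0$ with probability tending to one. It is then an sABS, and $\Disc_{\bar x}=0$ as well. Finally, $\tilde\theta_x$ and $\Disc_{\bar x}$ are Lipschitz functions of the two laws near a positive pair.
\end{proof}

A faithfulness condition is thus needed only to make the region small. Coverage does not depend on it.

We have not optimized the constants in \eqref{eq:main}. For a prespecified set and Gaussian mechanisms, the exact worst case can be found.

\begin{proposition}\label{prop:F}
In case (b) of Proposition~\ref{prop:priors}, let $f=0$ and fix $\Z$. Let $\mathcal B^2$ and $\mathcal D^2$ be the two sums in \eqref{eq:mirror} with the norms squared. For every upstream model, every $\Sigma$ and every $t\ge1$,
\[
\Pr(\mathcal B>t\mathcal D)\le\Pr(F_{d,d}>t^2),
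\]
where $F_{d,d}$ has the $F$ distribution. Equality holds if $\Z=\emptyset$ and $\sigma(a_{\bar x,\emptyset})>0$.
\end{proposition}

At level $90\%$ this gives $t\approx6.3$ for $d=1$ and $t\approx1.5$ for $d=10$. The tail has order $t^{-d}$, so the factor $\alpha^{-1/d}$ in \eqref{eq:main} cannot be avoided.

\subsection{The cost of searching}

Both rates in Theorem~\ref{thm:main} occur.

\begin{theorem}\label{thm:lower}
Let $Y$ have $d+1$ categories, with the columns of $K_0,K_1$ independent and uniform. For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $d$ and $\eta$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] There is an upstream model with $n$ binary covariates, and a set $\hat\Z$ that is blind to arm $0$, such that $\Bias_1(\hat\Z)>c\sqrt n\,\Disc_0(\hat\Z)$ with probability at least $1-\eta$.
\item[(b)] There is an upstream model with $n$ binary covariates and treatment probabilities in $[c,1-c]$ in which, with probability at least $1-\eta$, some set has
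\[
\Bias_1(\Z)\ge c,\qquad\Disc_1(\Z)=0,\qquad\Disc_0(\Z)\le C\,2^{-n/d}.
\]
Almost surely, no set agrees exactly.
\end{enumerate}
\end{theorem}

The model in (b) is designed to be bad. The next theorem shows that accidental agreement is also typical when effect modification is additive, and locates the point at which it misleads the score \eqref{eq:bf}.

In model \eqref{eq:model}, let $g_{x,i}=\gamma_{x,i}/(8n)$ with independent standard normal $\gamma_{x,i}$, and let $\beta\le1/8$. To keep the probabilities valid, set $g_x=0$ if $\sum_i|\gamma_{x,i}|>n$. This event has vanishing probability. Each study has $N$ patients.

\begin{theorem}\label{thm:threshold}
Let $n=\lfloor c\log_3N\rfloor$, where $0<c<\log_23$ and $c\ne1$. There are $\mu,\beta>0$, depending only on $c$, such that in probability as $N\to\infty$,
\[
\max_{\Z\subseteq\Ob}P(h_\Z\mid D_e,D_o^*)\longrightarrow
\begin{cases}0,&c<1,\\1,&c>1.\end{cases}
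\]
No sABS exists. For $c>1$, given the maximizing set, both studies overstate the risk difference by $\beta+o_P(1)$ in every stratum.
\end{theorem}

The failure is not caused by sparse tables, since every cell of every set contains at least a positive power of $N$ patients. The base $3$ arises because the score tolerates a squared discrepancy of roughly $2^{|\Z|}/N$, and $\sum_\Z2^{|\Z|}=3^n$. Apart from the truncation, this model falls under Proposition~\ref{prop:priors}(b), so Algorithm 1 keeps its coverage asymptotically.

Theorem~\ref{thm:threshold} concerns the maximum over all sets. We do not claim that the greedy search of \citet{lelova} reaches such a set. Their consistency theorem, which holds $n$ fixed, is not contradicted.

\section{Related Work}\label{sec:related}

To our knowledge, Theorem~\ref{thm:main} is the first bound on bias in terms of the discrepancy between a trial and an observational study that leaves both confounding and trial selection unrestricted and remains valid after a search.

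\textbf{Comparing trials with observational data.} \citet{lelova} build on the score of \citet{triantafillou}, and they identify cancellation as the obstacle that sABS-faithfulness removes. \citet{hussain} test the two validity assumptions jointly. Methods that quantify or diagnose bias take the trial as a valid benchmark \citep{debartolomeis,dimitriou}, or allow one source of bias at a time \citep{demirel}. \citet{fawkes} show that a trial cannot validate an observational estimate without further assumptions, even when it is a valid benchmark. In our setting both studies may be biased.

\textbf{Faithfulness.} \citet{meek} proves that unfaithful parameters have measure zero. This does not give uniform guarantees \citep{robins}. \citet{uhler} show that nearly unfaithful Gaussian parameters can fill most of the parameter space as the graph grows, and Theorems~\ref{thm:lower}(b) and~\ref{thm:threshold} are in that spirit. Theorem~\ref{thm:main} bounds the volume of the \emph{harmful} near-cancellations, uniformly over graphs.

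\textbf{Calibrating hidden bias by an observed one.} The closest idea is due to \citet{jeong} and \citet{jin}, who bound an unobserved distribution shift by an observed one. They take the shift to be random, which excludes systematic recruitment. We let the shift be arbitrary and put the randomness in the outcome mechanism, as \citet{janzing} do to detect confounding in linear models. The decomposition behind $\tilde\theta_x$ is that of \citet{manski}. When $K_0=K_1$, Proposition~\ref{prop:mirror} resembles the equal-bias assumption for negative control outcomes \citep{sofer}. We know of no earlier use of a held-out treatment arm to protect against covariate selection.

\textbf{Random subset sums.} The exponential accuracy of subset sums, and its proof by second moments, go back to \citet{karmarkar}. See \citet{borgs} for the phase transition and \citet{costello} for Gaussian vectors. Lemma~\ref{lem:subset} is a variant of these arguments.

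\section{Conclusions}

Agreement between a trial and observational data does limit bias, but a search over both arms weakens the guarantee by a factor that can be exponential in the number of covariates. Holding out the outcomes of one arm removes this exponential cost for every diagram.

The guarantee has limits. It is averaged over the random part of the outcome mechanism, so it is neither a statement about every mechanism nor a posterior probability. The treatment policy may depend on hidden variables and on $f$, but it may not be tuned to the realized $G_0,G_1$. For binary outcomes the multiplier is large, and the results are theoretical: we report no experiments. Sharper constants, and policies that respond to the true effect modification, are left for future work.

\clearpage
\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

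Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

\section{Proof of Proposition \ref{prop:priors}}

We use two published inequalities.
\begin{itemize}
\item Write $\mathsf M(\xi)$ for the essential supremum of the density of $\xi$. Independent vectors $\xi_i\in\R^d$ satisfy $\mathsf M(\sum_i\xi_i)^{-2/d}\ge\e^{-1}\sum_i\mathsf M(\xi_i)^{-2/d}$ \citep{bobkov}.
\item If $\xi\sim\mathrm{Beta}(p,q)$, then $\E\e^{\lambda(\xi-\E\xi)}\le\exp\big(\lambda^2/(8(p+q+1))\big)$ for all real $\lambda$ \citep[Theorem 1]{marchal}.
\end{itemize}

\textbf{Case (a).} A common multiple only rescales $\sigma$, so let the columns be uniform, and take $\sigma(a)=|a|/\sqrt2$. The first $d$ coordinates of a column have density $d!$ on the simplex. By the first inequality, the first $d$ coordinates of $G_xa$ have density at most $\e^{d/2}d!\,|a|^{-d}$. The event $\|v+G_xa\|\le s$ confines these coordinates to an $\ell_1$ ball of radius $2s$, whose volume is $(4s)^d/d!$. With $s=\varepsilon\sigma(a)$, its probability is at most $(\sqrt{8\e}\,\varepsilon)^d\le(5\varepsilon)^d$. This proves (i).

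The entries of $G_xa$ sum to zero, so $\|G_xa\|=\max_A(G_xa)(A)$. Here $A$ ranges over the nonempty proper sets of categories, of which there are $2^{d+1}-2\le\e^d$. For each $A$, the variable $(G_xa)(A)$ is a combination, with coefficients $a_u$, of independent $\mathrm{Beta}(|A|,d+1-|A|)$ variables. It is centered because $a$ is a contrast. By the second inequality,
\[
\E\exp\big(\lambda(G_xa)(A)/\sigma(a)\big)\le\exp\big(\lambda^2/(4(d+2))\big).
\]
Summing over $A$ gives (ii).

\textbf{Case (b).} Take $\sigma(a)^2=3d\,a^\top\Sigma a$. When this is positive, $G_xa/\sigma(a)$ has the law of $g/\sqrt{3d}$ with $g\sim N(0,I_d)$. The density of $g$ is at most $(2\pi)^{-d/2}$. Any ball of radius $\varepsilon\sqrt{3d}$ therefore has probability at most
\[
(3d\varepsilon^2/2)^{d/2}/\Gamma(d/2+1)\le(\sqrt{3\e}\,\varepsilon)^d,
\]
which gives (i). Gaussian concentration and $\E|g|\le\sqrt d$ give $\E\e^{\lambda|g|/\sqrt{3d}}\le\exp(\lambda/\sqrt3+\lambda^2/(6d))$. Since $\lambda/\sqrt3\le d+\lambda^2/(12d)$, (ii) follows. \qed

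\section{Proof of Theorem \ref{thm:main}}

Different strata may share the same hidden causes, so their discrepancies can be dependent in any way. The following lemma handles this.

\begin{lemma}\label{lem:mix}
Let $W_i\ge0$ be finitely many random variables with $\Pr(W_i\le\varepsilon)\le(5\varepsilon)^d$ for all $\varepsilon>0$. Every fixed convex combination $W$ of them satisfies $\Pr(W\le\varepsilon)\le\e(5\varepsilon)^d$.
\end{lemma}
\begin{proof}
Put $b=\varepsilon(1+1/d)$. Then $\E(b-W_i)_+=\int_0^b\Pr(W_i\le w)\,dw\le5^db^{d+1}/(d+1)$. By convexity, the same bound holds for $\E(b-W)_+$. Markov's inequality gives
\[
\Pr(W\le\varepsilon)\le\frac{\E(b-W)_+}{b-\varepsilon}\le(1+1/d)^d(5\varepsilon)^d.\qedhere
\]
\end{proof}

For a set $\Z$, abbreviate $w_z=P^*(\bar x,z)$ and $a_z=a_{\bar x,z}$, and put $s(\Z)=\sum_zw_z\sigma(a_z)$. These quantities are not random. Since $K_x-K_{\bar x}=G_x-G_{\bar x}$, Proposition~\ref{prop:mirror} gives
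\begin{equation}\label{eq:triangle}
\Bias_x(\Z)\le\Disc_{\bar x}(\Z)+\sum_zw_z\big(\|G_0a_z\|+\|G_1a_z\|\big).
\end{equation}
If $s(\Z)=0$, the last sum vanishes and \eqref{eq:main} holds. From now on we consider only sets with $s(\Z)>0$.

\textbf{The last sum is not large for any set in $\mathcal F$.} Write it as $2s(\Z)V(\Z)$. Then $V(\Z)$ is a convex combination of the variables $\|G_{x'}a_z\|/\sigma(a_z)$, over both $x'$ and all $z$ with $\sigma(a_z)>0$. By Jensen's inequality it satisfies the bound in (ii). Taking $\lambda=2du$ yields $\Pr(V(\Z)>u)\le\e^{d-du^2}$. Let
\[
u=\sqrt{1+\log(2M/\alpha)/d}.
\]
With probability at least $1-\alpha/2$, we have $V(\Z)\le u$ for all $\Z\in\mathcal F$.

\textbf{The discrepancy is not small for any set in $\mathcal L$.} The ratio $\Disc_{\bar x}(\Z)/s(\Z)$ is at least a convex combination of the variables $\|fa_z+G_{\bar x}a_z\|/\sigma(a_z)$. Let $\varepsilon=\frac15(\alpha/(2\e L))^{1/d}$. By (i) and Lemma~\ref{lem:mix}, each fixed $\Z$ satisfies
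\[
\Pr\big(\Disc_{\bar x}(\Z)\le\varepsilon s(\Z)\big)\le\alpha/(2L).
\]
This event depends only on $G_{\bar x}$, which is independent of $\mathcal L$. Condition on $\mathcal L$ and take a union bound over its members. With probability at least $1-\alpha/2$, the event occurs for none of them.

When both conclusions hold, \eqref{eq:triangle} gives $\Bias_x(\Z)\le(1+2u/\varepsilon)\Disc_{\bar x}(\Z)$ for all $\Z\in\mathcal L$. This is \eqref{eq:main}. \qed

\section{Proof of Proposition \ref{prop:F}}

Let $A=\sum_zw_za_za_z^\top$, and let $\lambda_i$ be the positive eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. If there are none, then $\mathcal B=\mathcal D=0$. Otherwise, $(\mathcal B^2,\mathcal D^2)$ has the law of $(\sum_i\lambda_i|g_i|^2,\sum_i\lambda_i|h_i|^2)$, where the $g_i,h_i$ are independent $N(0,I_d)$ vectors.

Put $\rho_i=|g_i|^2+|h_i|^2$. The ratio $(|g_i|^2-|h_i|^2)/\rho_i$ is independent of $\rho_i$ and has density proportional to $(1-s^2)^{d/2-1}$. This is the law of the first coordinate $\omega_1$ of a uniform unit vector $\omega\in\R^{d+1}$.

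Hence, given all $\rho_i$, the ratio $(\mathcal B^2-\mathcal D^2)/(\mathcal B^2+\mathcal D^2)$ is distributed as the first coordinate of a convex combination of independent uniform unit vectors. Such a combination is rotation invariant and has length at most one. It therefore has the law of $r\omega$, with $r\in[0,1]$ independent of $\omega$. For $q=(t^2-1)/(t^2+1)\ge0$ we obtain
\[
\Pr(\mathcal B>t\mathcal D)=\Pr(r\omega_1>q)\le\Pr(\omega_1>q)=\Pr(F_{d,d}>t^2).
\]
With a single stratum there is one eigenvalue, so $r=1$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Both parts use a trial that enrolls exactly the kind of patient who is treated in practice. Let $V_0$ be a hidden sign, and let $V_i=O_i$ for $i\ge1$. These signs are independent, with mean $0$ in the target and mean $\mu_i\in[0,1)$ in the source. The outcome has one parent $U$ besides $X$. It is hidden and has $k$ values. Set
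\[
P(U=\cdot\mid v)=\frac1k\mathbf 1+\sum_{i=0}^nv_ic_i,\qquad
P^*(X=1\mid v)=\frac12\prod_{i=0}^n\frac{1+\mu_iv_i}{1+\mu_i},
\]
where the $c_i$ are contrasts small enough to keep the first expression positive.

Given $X=1$, the target law of $(V,U)$ equals its source law. Thus $a_{1,z}=0$ for every $\Z$ and $z$. It follows that
\[
P^*(X=0\mid z)\,a_{0,z}=\nu_z-P^*(U=\cdot\mid z)=\mu_0c_0+\sum_{i:\,O_i\notin\Z}\mu_ic_i=:\delta(\Z).
\]
By Proposition~\ref{prop:mirror},
\[
\Disc_1(\Z)=0,\qquad\Disc_0(\Z)=\|K_0\delta(\Z)\|,\qquad\Bias_1(\Z)=\|K_1\delta(\Z)\| .
\]
Below, $\mathbf 1_u$ is the unit vector at the value $u$.

\textbf{Part (a).} Take $k=2n$, $\mu_0=0$ and $c_0=0$. For $i\ge1$, take $\mu_i=1/n$ and $c_i=(\mathbf 1_{2i}-\mathbf 1_{2i-1})/(4n)$. Put $\xi=1/(4n^2)$ and fix a category $y_0$.

Let $\hat\Z$ omit $O_i$ exactly when $(K_1c_i)(y_0)>0$. This depends only on $K_1$, and can be read from the law of arm $1$ of the trial. Then
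\[
\Bias_1(\hat\Z)\ge\xi\sum_i\big(K_1(y_0,2i)-K_1(y_0,2i-1)\big)_+ .
\]
By the law of large numbers, this is at least $c'\xi n$ with probability tending to one, for some $c'=c'(d)>0$.

Each entry of $K_0$ has variance at most $(d+1)^{-2}$, and $K_0$ is independent of $\hat\Z$. Hence $\E\,\Disc_0(\hat\Z)\le\frac12\xi\sqrt{2n}$. Markov's inequality completes the proof.

\textbf{Part (b).} Let $U\in\{0,\dots,d+1\}$, and put $b_j=\mathbf 1_j-\mathbf 1_{d+1}$. Almost surely $K_0b_1,\dots,K_0b_d$ form a basis of the zero-sum vectors. There is then a unique $w^*\in\R^d$ with $K_0(b_0+\sum_{j\ge1}w_j^*b_j)=0$. Choose $r=r(d,\eta)$ so that $\max_j|w^*_j|\le r$ with probability at least $1-\eta/2$.

Let $\ell=\lfloor n/d\rfloor$. Index $d\ell$ of the covariates by pairs $(j,m)$ with $1\le j\le d$ and $1\le m\le\ell$, and give the others $\mu_i=0$ and $c_i=0$. Set
\[
\mu_0=\tfrac12,\qquad c_0=2\xi\Big(b_0-r\sum_{j\ge1}b_j\Big),\qquad
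\mu_{j,m}=2^{-m/2},\qquad c_{j,m}=2\xi r\,2^{-m/2}b_j .
\]
The sequence $2^{-m/2}$ is summable. So a small $\xi=\xi(d,\eta)>0$ makes the model valid for all $n$, and the treatment probabilities stay bounded away from $0$ and $1$.

As $\Z$ varies, $\delta(\Z)=\xi(b_0+\sum_jw_jb_j)$, where each $w_j$ ranges freely over $-r+2r\{0,2^{-\ell},\dots,1-2^{-\ell}\}$. When $\max_j|w_j^*|\le r$, choose $\Z$ so that $|w_j-w_j^*|\le2r2^{-\ell}$ for all $j$. Since $\|K_0b_j\|\le1$,
\[
\Disc_0(\Z)\le2\xi rd\,2^{-\ell}\le4\xi rd\,2^{-n/d}.
\]
This set depends only on $K_0$, and $|\delta(\Z)|\ge\xi$. Apply (i) to $K_1$, with $\sigma(a)=|a|/\sqrt2$ and $\varepsilon=\eta/10$. It shows that $\Bias_1(\Z)\ge\xi\eta/(10\sqrt2)$, except with probability at most $\eta/2$.

Finally, $\delta(\Z)\neq0$ for every $\Z$. Hence, almost surely, every set has $\Disc_0(\Z)>0$. \qed

\section{Proof of Theorem \ref{thm:threshold}}

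\begin{lemma}\label{lem:subset}
Let $\gamma_1,\dots,\gamma_n$ be independent $N(0,I_2)$ vectors. Fix $\eta\in(0,1)$, and let $m$ be the largest multiple of $3$ not exceeding $(1-\eta)n$. Let $\tau\in\R^2$ and $r\in(0,1]$ be deterministic, with $0<|\tau|\le\eta n/3$ and $\binom m{m/3}r^2\to\infty$. With probability tending to one, some $I\subseteq\{1,\dots,n\}$ satisfies
\[
n-|I|\ge2m/3\qquad\text{and}\qquad\Big|\sum_{i\in I}\gamma_i-\tau\Big|\le r\sqrt n .
\]
\end{lemma}
\begin{proof}
\emph{Coarse step.} Go through $\gamma_{m+1},\dots,\gamma_n$. Select the vectors with a positive component along $\tau$, until the sum of these components first exceeds $|\tau|$. The positive components total $(1+o_P(1))(n-m)/\sqrt{2\pi}$, and $1/\sqrt{2\pi}>1/3$. So the step succeeds with probability tending to one.

The overshoot is $O_P(\sqrt{\log n})$. The orthogonal components are independent of the selection, so their sum is $O_P(\sqrt n)$. The remaining target $\tau'$ is therefore $O_P(\sqrt n)$, and it is independent of $\gamma_1,\dots,\gamma_m$.

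\emph{Fine step.} Put $s^2=2m/9$ and $\Gamma=\frac13\sum_{i\le m}\gamma_i$. For each $J\subseteq\{1,\dots,m\}$ of size $m/3$, let
\[
W_J=\Big(\sum_{i\in J}\gamma_i-\Gamma\Big)\Big/s .
\]
Each $W_J$ is $N(0,I_2)$, and the family $(W_J)$ is independent of $\Gamma$. It is thus independent of $w=(\tau'-\Gamma)/s$, which is $O_P(1)$. If some $W_J$ lies within distance $r$ of $w$, adding $J$ to the coarse selection gives the required $I$. It suffices to prove that such a $J$ exists with probability tending to one, uniformly over deterministic $|w|\le b$, for each fixed $b$.

Let $Q$ count these sets $J$. Then $\E Q\ge c_b\binom m{m/3}r^2\to\infty$ for some $c_b>0$. For $J\ne J'$, corresponding coordinates of $W_J$ and $W_{J'}$ have correlation
\[
\rho=(|J\cap J'|-m/9)/s^2\in[-1/2,\,1-s^{-2}].
\]
At points $u,v$ within distance $r$ of $w$, their joint density divided by the product of the marginal densities is
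\[
\frac1{1-\rho^2}\exp\Big(\frac{2\rho\langle u,v\rangle-\rho^2(|u|^2+|v|^2)}{2(1-\rho^2)}\Big)\le\frac{\exp(|\rho|(b+1)^2)}{1-\rho^2}.
\]
This is $1+o(1)$ when $|\rho|\le m^{-1/4}$, and it is always $O(m)$. By Hoeffding's inequality for sampling without replacement, the fraction of pairs with $|\rho|>m^{-1/4}$ is at most $2\exp(-\Omega(\sqrt m))$. Hence $\E Q^2\le\E Q+(1+o(1))(\E Q)^2$. Chebyshev's inequality gives $\Pr(Q>0)\to1$.
\end{proof}

\textbf{Choice of constants.} Put $c'=c/\log_23<1$, so that $2^n\le N^{c'}$ and $3^n\le N^c$. Choose $\delta>0$ with $2\delta<1-c'$, and also $2\delta<1-c$ if $c<1$. Choose $\mu\in(0,1)$ so small that $(1-\mu)^n\ge N^{-\delta}$. If $c>1$, choose $\eta\in(0,1)$ with $(1-\eta)c>1$. Otherwise put $\eta=1/2$. Set $\beta=\eta\mu/20$.

We discard the truncation event. All outcome probabilities then lie in $[1/4,3/4]$. With $\gamma_i=(\gamma_{0,i},\gamma_{1,i})$, equation \eqref{eq:delta} reads
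\[
\Delta(\Z)=(\Delta_0(\Z),\Delta_1(\Z))=\frac\mu{8n}\Big(\sum_{i:\,O_i\notin\Z}\gamma_i-\tau\Big),\qquad\tau=\frac{4\beta n}\mu(-1,1).
\]
Note that $|\tau|\le\eta n/3$.

\textbf{Expansion of the score.} In cell $j=(x,z)$, let $n_j^e,n_j^o$ be the numbers of patients and $\hat p_j^e,\hat p_j^o$ the frequencies of $Y=1$. Put
\[
\bar n_j=\frac{n_j^en_j^o}{n_j^e+n_j^o},\qquad\zeta_j=\hat p_j^e-\hat p_j^o-\Delta_x(\Z).
\]
Given $\gamma$ and nonzero cell sizes, $\zeta_j$ is centered and $\E[\bar n_j\zeta_j^2]\le1/4$. Hoeffding's inequality gives $\Pr(\bar n_j\zeta_j^2>2\log N)\le2N^{-4}$.

Over all sets there are $2\cdot3^n\le2N^2$ cells. In either study, a cell of $\Z$ has expected size at least $N^{1-\delta}2^{-|\Z|}/2\ge N^\delta/2$. By Chernoff, Hoeffding and union bounds, the following hold simultaneously for all cells of all sets, with probability tending to one:
\begin{equation}\label{eq:good}
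\bar n_j\ge N^{1-\delta}2^{-|\Z|}/8\ge N^\delta/8,\qquad\hat p_j^e,\hat p_j^o\in[\tfrac18,\tfrac78],\qquad\bar n_j\zeta_j^2\le2\log N .
\end{equation}
We work on this event. The factor of cell $j$ in \eqref{eq:bf} equals
\[
\frac{(n_j^e+1)(n_j^o+1)}{n_j^e+n_j^o+1}\binom{n_j^e}{k_j^e}\binom{n_j^o}{k_j^o}\Big/\binom{n_j^e+n_j^o}{k_j^e+k_j^o}.
\]
Let $\mathsf h$ be the binary entropy in nats. Stirling's formula gives $\binom Nk\asymp N^{-1/2}\e^{N\mathsf h(k/N)}$, uniformly for $k/N\in[\frac18,\frac78]$. On this interval $4\le-\mathsf h''\le10$. A second-order expansion of $\mathsf h$ around the pooled frequency therefore yields
\begin{equation}\label{eq:expand}
\log\BF(\Z)=\sum_j\Big(\tfrac12\log\bar n_j-\kappa_j\,\bar n_j\big(\Delta_x(\Z)+\zeta_j\big)^2+O(1)\Big),
\end{equation}
where $\kappa_j\in[2,5]$ and the $O(1)$ terms are bounded by an absolute constant. Using $2(\Delta_x+\zeta_j)^2\ge\Delta_x^2-2\zeta_j^2$ and \eqref{eq:good}, we obtain an absolute constant $C$ such that, for all $\Z$,
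\begin{equation}\label{eq:upper}
\log\BF(\Z)\le C\,2^{|\Z|}\log N-N^{1-\delta}|\Delta(\Z)|^2/8 .
\end{equation}

\textbf{Case $c<1$.} For $\Z\ne\Ob$, the vector $\Delta(\Z)$ is Gaussian in $\R^2$ with density at most $(8n/\mu)^2$. The probability that $|\Delta(\Z)|^2<2^{|\Z|}N^{2\delta-1}$ for some such $\Z$ is therefore
\[
O\Big(n^2N^{2\delta-1}\sum_\Z2^{|\Z|}\Big)=O\big(n^2N^{c+2\delta-1}\big)\longrightarrow0 .
\]
For $\Z=\Ob$ we have $|\Delta|^2=\beta^2/2$, which eventually exceeds $2^nN^{2\delta-1}$. By \eqref{eq:upper}, with probability tending to one, every set satisfies
\[
\log\BF(\Z)\le2^{|\Z|}(C\log N-N^\delta/8).
\]
The right side tends to $-\infty$ uniformly in $\Z$.

\textbf{Case $c>1$.} Apply Lemma~\ref{lem:subset} with $r^2=2^{2m/3}/N\le1$. The number $\binom m{m/3}2^{2m/3}$ is the largest term in the expansion of $(1+2)^m$. So
\[
\binom m{m/3}r^2\ge\frac{3^m}{(m+1)N}\longrightarrow\infty,
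\]
because $(1-\eta)c>1$. Let $\Z$ omit the covariates indexed by the resulting set $I$. It depends only on $\gamma$, and $|\Delta(\Z)|^2\le r^2\le2^{|\Z|}/N$. By Markov's inequality,
\[
\sum_j\bar n_j(\Delta_x+\zeta_j)^2\le2N|\Delta(\Z)|^2+2\sum_j\bar n_j\zeta_j^2=O_P(2^{|\Z|}).
\]
On the other hand, $\sum_j\frac12\log\bar n_j\ge2^{|\Z|}\log(N^\delta/8)$ by \eqref{eq:good}. Equation \eqref{eq:expand} now gives $\log\BF(\Z)\to\infty$ in probability.

Finally, \eqref{eq:upper} shows that every set with $\BF(\Z)\ge1$ has $|\Delta(\Z)|^2=O(N^{c'+\delta-1}\log N)=o(1)$. This applies to the maximizing set. The records overstate its risk difference by exactly $\beta$, and the trial differs from the records by $\Delta_1(\Z)-\Delta_0(\Z)=o_P(1)$. \qed

\end{document}
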